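\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Id}{\mathrm{Id}}
\begin{document}
\title[Limits on identifying Hidden Markov Models]{Limits on identifying combinatorially symmetric Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Burgarth showed that a combinatorially symmetric Markov chain with known connected graph is identified by observing a zero forcing set. We prove a quantitative converse. If the graph has $S$ vertices, minimum degree $\delta$ and zero forcing number $S-z$, then a set of observed states which identifies every chain on it leaves at most $\min\{2z(z+1),\,4zS/\delta\}$ states hidden. Explicit graphs attain both bounds up to a constant factor. Random graphs with edge probability $S^{-\alpha}$, for fixed $0<\alpha<1/2$, attain the second up to a factor depending on $\alpha$.
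\end{abstract}
\maketitle

\section{Introduction}
A Hidden Markov Model describes a process of which only a part can be seen~\cite{rabiner}. In one of its simplest forms, some states of a finite Markov chain are monitored and the others are not. Before fitting such a model to data, one would like to know whether the monitored states determine the transition probabilities at all, and how many of them this takes.

Burgarth~\cite{burgarth} gave a sufficient condition for chains whose possible transitions form a known undirected graph. If the observed states are a zero forcing set, then every chain on the graph is identified. He asked whether fewer states can suffice, gave numerical evidence that they can, and suggested that the maximum nullity of the graph might be the more relevant parameter. The question we address is how much can be gained: if zero forcing lets us hide $z$ states, how many could the best possible criterion let us hide?

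The zero forcing condition was extended to symmetric linear networks by van Waarde, Tesi and Camlibel~\cite{waarde}. A different sufficient condition, which also recovers the graph of a random walk, is due to Bl{\aa}sten, Isozaki, Lassas and Lu~\cite{blasten}. Necessary and sufficient conditions are known for networks in which every node is excited and every edge carries an unknown transfer function~\cite{waarde2}, a model with much more freedom than a Markov chain. For a given linear system, Gill and Li~\cite{gill} describe networks with the same output through its unobservable subspace. To our knowledge, none of this work bounds the number of hidden states by any function of $z$.

We show that the gain is at most quadratic. On a connected graph with $S$ vertices and minimum degree $\delta$, a set which identifies every chain hides at most $2z(z+1)$ states, and at most $4zS/\delta$ states (Theorem~\ref{main}). This remains true if the chain is known to be reversible. The proof uses Tucker's lemma, a combinatorial form of the Borsuk--Ulam theorem, to produce two chains which cannot be told apart. Both bounds are sharp up to a constant factor (Theorem~\ref{sharp}). On the random graph with edge probability $p=S^{-\alpha}$, for fixed $0<\alpha<1/2$, the largest number of hidden states is with high probability of order $p^{-2}\log S$, against $p^{-1}\log S$ for zero forcing (Theorem~\ref{random}). For almost all graphs, the number of states to be observed is within $O(\log S)$ of the zero forcing number and exceeds the maximum nullity by a constant fraction of $S$ (Corollary~\ref{nullity}). The results also hold in continuous time (Theorem~\ref{continuous}). Like the criterion of~\cite{burgarth}, they concern the identification of \emph{every} chain on a graph, and the upper bounds fail for generic chains.

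\section{Setup}
Let $G=(V,E)$ be a connected simple graph with $S\ge2$ vertices and minimum degree $\delta$. We write $N(v)$ for the set of neighbours of $v$, and put $N[v]=N(v)\cup\{v\}$ and $N(X)=\bigcup_{v\in X}N(v)$. A \emph{chain on $G$} is a row stochastic matrix $P$ indexed by $V$ such that, for $u\neq v$, we have $P_{uv}>0$ exactly when $\{u,v\}\in E$. As in~\cite{burgarth}, the graph places no condition on the diagonal. We observe a set $A$ of states, and $H=V\setminus A$ is hidden.

\begin{defn}[Identifying set]
Two chains $P,P'$ have the same dynamics on $A$ if $(P^n)_{ab}=(P'^n)_{ab}$ for all $a,b\in A$ and all $n\in\mathbb N$. The set $A$ is identifying if no two distinct chains on $G$ have the same dynamics on $A$. The least size of an identifying set is denoted by $I(G)$.
\end{defn}

\begin{defn}[Zero forcing~\cite{aim}]
Colour a set of vertices blue and the rest white. A blue vertex with a single white neighbour may force that neighbour to become blue. The initial set is zero forcing if repeated forcing colours all of $V$. The least size of such a set is denoted by $Z(G)$.
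\end{defn}

We count hidden states rather than observed ones, and put
\[
h=S-I(G),\qquad z=S-Z(G).
\]
Theorem 1 of~\cite{burgarth} says that zero forcing sets are identifying, so $z\le h$. The structure of graphs with bounded $z$ is studied in~\cite{alfaro}.

It is convenient to run the forcing backwards, as in~\cite{bresar}. Call $u_1,\dots,u_m$ a \emph{Z-sequence} if each $u_i$ has a neighbour $v_i$ outside $N[u_1]\cup\dots\cup N[u_{i-1}]$. The $u_i$ are then distinct, and the condition says that $v_i$ can force $u_i$ when the white vertices are $u_1,\dots,u_i$. Hence a set can be ordered as a Z-sequence exactly when its complement is zero forcing. For $U\subseteq V$, let $z(U)$ be the greatest length of a Z-sequence with all $u_i\in U$, the $v_i$ being unrestricted. This function is monotone, it is positive for non-empty $U$, and $z(V)=z$.

\section{Main result}
We first describe a configuration of hidden states which prevents identification. It carries an eigenvector vanishing on $A$, which is the usual obstruction in signed zero forcing~\cite{goldberg}. When this eigenvector lies within one neighbourhood, a reflection produces a second chain, in the spirit of Godsil--McKay switching~\cite{godsil}.

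\begin{lemm}\label{switch}
Let $j\in V$, and let $X,Y$ be disjoint subsets of $N(j)\cap H$, not both empty, with $N(X)=N(Y)$. Then two distinct reversible chains on $G$ have the same dynamics on $A$.
\end{lemm}
\begin{proof}
Put $F=X\cup Y$, and note that $F$ contains neither $j$ nor any observed state. Let $y$ be the vector equal to $1$ on $X$, to $-1$ on $Y$ and to $0$ elsewhere.

We define a symmetric matrix $K$ with graph $G$. An edge from $v\notin F$ to $X$ gets weight $1/|N(v)\cap X|$, an edge from $v\notin F$ to $Y$ gets weight $1/|N(v)\cap Y|$, and all other edges get weight $1$. Since $N(X)=N(Y)$, we have $(Ky)_v=0$ for $v\notin F$. For $u\in F$ we have $y_u\neq0$, so we can choose $K_{uu}$ to make $(Ky)_u=0$. Set the other diagonal entries to zero, and then add a large multiple of the identity. The resulting $K$ has positive diagonal and has $y$ as an eigenvector.

The reflection $O=\Id-2yy^T/(y^Ty)$ commutes with $K$, sends $y$ to $-y$, and fixes the unit vector $e_v$ for each $v\notin F$. Consider
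\begin{equation}\label{pair}
K^{\pm}=K\pm\varepsilon\,(ye_j^T+e_jy^T).
\end{equation}
Because $F\subseteq N(j)$, both matrices are non-negative with graph $G$ for small $\varepsilon>0$. We have $K^-=OK^+O$, so their $n$th powers agree on $A\times A$ for every $n$.

By the Perron--Frobenius theorem, their common largest eigenvalue $\rho>0$ is simple, with positive unit eigenvectors $\phi^{\pm}$. Thus $O\phi^+$ is $\phi^-$ or $-\phi^-$, and the $j$th entry shows that it is $\phi^-$. In particular $\phi^+$ and $\phi^-$ agree on $A$. The matrices
\[
P^{\pm}_{uv}=\frac{K^{\pm}_{uv}\,\phi^{\pm}_v}{\rho\,\phi^{\pm}_u}
\]
are chains on $G$, reversible with respect to the distributions $((\phi^{\pm}_u)^2)_{u\in V}$. Their powers have entries $\rho^{-n}((K^\pm)^n)_{uv}\phi^\pm_v/\phi^\pm_u$, so they have the same dynamics on $A$. They are distinct, since for $u\in F$ the products $P^{\pm}_{ju}P^{\pm}_{uj}=(K_{ju}\pm\varepsilon y_u)^2/\rho^2$ differ.
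\end{proof}

Lindstr\"om~\cite{lindstrom} showed that any $m+1$ non-empty subsets of an $m$-element set include two disjoint non-empty subfamilies with the same union. We need such a statement with a bound in terms of zero forcing, however large the ground set is. We use Tucker's lemma in the following form, with a labelling modelled on Matou\v{s}ek's proof of Kneser's conjecture~\cite{matousek}.

\medskip\noindent\textbf{Tucker's lemma.} \emph{Suppose that every pair $(X,Y)\neq(\emptyset,\emptyset)$ of disjoint subsets of a finite set $U$ has a label $\lambda(X,Y)\in\{\pm1,\dots,\pm m\}$, and that $\lambda(Y,X)=-\lambda(X,Y)$. If $m<|U|$, then there are two such pairs with $X\subseteq X'$, $Y\subseteq Y'$ and $\lambda(X,Y)=-\lambda(X',Y')$.}

\begin{lemm}\label{tucker}
Let $U\subseteq V$ be non-empty with $|U|\ge4z(U)$. Then $U$ has disjoint subsets $X,Y$, not both empty, with $N(X)=N(Y)$.
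\end{lemm}
\begin{proof}
For $X\subseteq U$, let $\ell(X)$ be the greatest length of a sequence $u_1,u_2,\dots$ in $X$ in which each $u_i$ has a neighbour $v_i$ outside $N(u_1)\cup\dots\cup N(u_{i-1})$. These are the sequences of Grundy total domination, which are compared with Z-sequences in~\cite{bresar}. We need two of their properties. First,
\begin{equation}\label{level}
X\subseteq X'\ \text{ and }\ \ell(X)=\ell(X')\quad\Longrightarrow\quad N(X)=N(X').
\end{equation}
Indeed, a vertex of $X'$ with a neighbour outside $N(X)$ would extend a longest sequence in $X$. Second,
\begin{equation}\label{half}
\ell(U)\le2z(U).
\end{equation}
To see this, take a longest sequence in $U$, and join an index $i$ to an index $i'<i$ if $v_i=u_{i'}$. The terms of the sequence are distinct, so each index is joined to at most one smaller index. We can therefore split the indices into two classes, neither containing a joined pair. Each class, in its original order, gives a Z-sequence.

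Suppose now that the lemma fails. For disjoint $X,Y\subseteq U$, not both empty, the symmetric difference of $N(X)$ and $N(Y)$ is non-empty. Fix an order on $V$ and put
\[
\lambda(X,Y)=\pm\bigl(\ell(X)+\ell(Y)\bigr),
\]
with the plus sign if and only if the first vertex of this symmetric difference lies in $N(X)$. Then $\lambda(Y,X)=-\lambda(X,Y)$. The label is non-zero because $G$ has no isolated vertices. Its modulus is at most $2\ell(U)-1$, because $\ell(X)=\ell(Y)=\ell(U)$ would give $N(X)=N(U)=N(Y)$ by~\eqref{level}.

Let $X\subseteq X'$ and $Y\subseteq Y'$, and suppose that the two labels have equal modulus. Since $\ell$ is monotone, $\ell(X)=\ell(X')$ and $\ell(Y)=\ell(Y')$. By~\eqref{level} the neighbourhoods are unchanged, so the signs are equal too. Tucker's lemma and~\eqref{half} now give $|U|\le2\ell(U)-1\le4z(U)-1$, a contradiction.
\end{proof}

Together, the two lemmas limit the number of hidden states around each vertex, and this leads to the main theorem.

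\begin{thm}\label{main}
Let $G$ be connected, with $S\ge2$ vertices and minimum degree $\delta$. Suppose that $A$ is identifying, or merely that no two distinct reversible chains on $G$ have the same dynamics on $A$. Then $H=V\setminus A$ satisfies
\[
|H|\le2z(H)\bigl(z(H)+1\bigr)\qquad\text{and}\qquad|H|\le4z(H)\,\frac S\delta .
\]
\end{thm}
\begin{proof}
By Lemmas~\ref{switch} and~\ref{tucker},
\begin{equation}\label{local}
|U|\le4z(U)-1\quad\text{whenever }j\in V\text{ and }\emptyset\neq U\subseteq N(j)\cap H.
\end{equation}
Hence $\delta|H|\le\sum_{j\in V}|N(j)\cap H|\le4z(H)S$, which is the second bound.

For the first, put $H_1=H$. As long as $H_i$ is non-empty, pick $u\in H_i$ and a neighbour $j$ of $u$, and put $H_{i+1}=H_i\setminus N[j]$. Applying~\eqref{local} to $N(j)\cap H_i$, and allowing for $j$ itself, we get $|H_i\setminus H_{i+1}|\le4z(H_i)$. No vertex of $H_{i+1}$ has $j$ in its closed neighbourhood. Every Z-sequence in $H_{i+1}$ can therefore be extended by $u$, and $z(H_{i+1})<z(H_i)$. Summing over $i$ gives $|H|\le4(1+2+\dots+z(H))$.
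\end{proof}

\begin{corr}\label{sandwich}
Every connected graph with $S\ge2$ vertices satisfies
\[
z\le h\le\min\bigl\{2z(z+1),\ 4zS/\delta\bigr\}.
\]
\end{corr}

In particular, if the minimum degree is at least a fixed fraction of $S$, zero forcing hides the optimal number of states up to a constant factor.

\section{Sharpness of the bounds}
To match Theorem~\ref{main}, we need a way to identify chains without forcing. Call a real $A\times H$ matrix an \emph{edge matrix} if its non-zero entries are exactly the edges between $A$ and $H$. Say that a real $H\times H$ matrix $\Delta$ \emph{fits} $G$ if $\Delta_{uv}=0$ whenever $u,v$ are distinct and non-adjacent.

\begin{lemm}\label{threesteps}
Let $G$ be connected, and assume the following.
\begin{enumerate}
\item[(a)] Every $u\in H$ has a neighbour in $A$. For any $a,a'\in N(u)\cap A$, possibly equal, there is $b\in A$ with $N(b)\cap H\cap(N(a)\cup N(a'))=\{u\}$.
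\item[(b)] If $B$ and $C^T$ are edge matrices, $\Delta$ fits $G$ and $B\Delta C=0$, then $\Delta=0$.
\end{enumerate}
Then $A$ is identifying, and the times $n=1,2,3$ suffice.
\end{lemm}
\begin{proof}
Write a chain in blocks according to $V=A\cup H$,
\[
P=\begin{pmatrix}P_0&B\\C&D\end{pmatrix}.
\]
The observed blocks of $P^2$ and $P^3$ are $P_0^2+BC$ and $P_0^3+P_0BC+BCP_0+BDC$. A chain $P'$ with the same data for $n\le3$ therefore has $P_0'=P_0$, $B'C'=BC$ and $B'D'C'=BDC$.

Take $u,a,a',b$ as in (a). Then $(BC)_{ab}=B_{au}C_{ub}$ and $(BC)_{a'b}=B_{a'u}C_{ub}$, and likewise for $P'$. Hence
\[
B'_{au}/B_{au}=C_{ub}/C'_{ub}=B'_{a'u}/B_{a'u},
\]
so this ratio is a number $\lambda_u>0$ depending only on $u$. From $(BC)_{ba}=B_{bu}C_{ua}$ we then get $C'_{ua}=C_{ua}/\lambda_u$. Thus $B'=B\Lambda$ and $C'=\Lambda^{-1}C$, where $\Lambda$ is diagonal with entries $\lambda_u$.

The matrix $\Delta=\Lambda D'\Lambda^{-1}-D$ fits $G$ and satisfies $B\Delta C=0$, so it vanishes by (b). Putting $\lambda_a=1$ for $a\in A$, we have shown that $P'_{uv}=P_{uv}\lambda_v/\lambda_u$ for all $u,v\in V$. The row sums of $P'$ give $P\lambda=\lambda$. Since $P$ is irreducible, $\lambda$ is constant and $P'=P$.
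\end{proof}

A Steiner triple system on $m$ points is a family of triples in which every pair of points lies in exactly one triple. It has $m(m-1)/6$ triples, and by Kirkman's theorem it exists whenever $m\equiv1,3\pmod6$~\cite{colbourn}.

\begin{thm}\label{sharp}
For every $q\ge1$ and every $m\ge3$ with $m\equiv1,3\pmod6$, there is a connected graph with
\[
z\le2qm+1\qquad\text{and}\qquad h\ge qm(m-1)/6 .
\]
If $q=1$, it satisfies $h\ge(z-1)(z-3)/24$. If $q\ge2$, it satisfies $m/3\le S/\delta\le m-1$ and $h\ge(z-1)S/(12\delta)$.
\end{thm}
\begin{proof}
Let $\mathcal T$ be a Steiner triple system on $\{1,\dots,m\}$. Take a clique on $A=\{0,1,\dots,m\}^q$ and an independent set $H=\{1,\dots,q\}\times\mathcal T$, and join $a\in A$ to $(i,\tau)\in H$ when $a_i\in\tau$. This graph is connected.

Let $a,a'$ be neighbours of $u=(i,\tau)$. Choose a point $x\in\tau\setminus\{a_i,a'_i\}$, and let $b$ have $i$th coordinate $x$ and all others $0$. The only triple containing $x$ and one of $a_i,a'_i$ is $\tau$, which proves (a). A matrix $\Delta$ which fits $G$ is diagonal, so $(B\Delta C)_{ab}=B_{au}\Delta_{uu}C_{ub}$, which proves (b). By Lemma~\ref{threesteps}, $h\ge|H|=qm(m-1)/6$.

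Let $B_0$ be the edge matrix with entries $0$ and $1$. Each of its columns is a sum of three of the $qm$ indicator vectors of the sets $\{a:a_i=x\}$, $x\neq0$. Hence, if $J$ is the all-ones matrix,
\begin{equation}\label{lowrank}
\rank\begin{pmatrix}J&B_0\\B_0^T&0\end{pmatrix}\le2qm+1 .
\end{equation}
This matrix has graph $G$. For any Z-sequence, its rows $v_i$ and columns $u_i$ form a triangular submatrix with non-zero diagonal. Therefore $z\le2qm+1$, and the claim for $q=1$ follows from $m\ge(z-1)/2$.

For $q\ge2$ we have $\delta=3(m+1)^{q-1}$ and $|H|\le|A|/3$. Thus
\[
(m+1)/3\le S/\delta\le4(m+1)/9\le m-1,
\]
and $h\ge(qm/6)(S/\delta)\ge(z-1)S/(12\delta)$.
\end{proof}

By Corollary~\ref{sandwich}, $z$ is of order $qm$ in these examples. The first bound is therefore attained up to a constant factor for arbitrarily large $z$. So is the second, with $S/\delta$ of any order between $1$ and $z$.

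\section{Random graphs}
The factor $S/\delta$ is also gained on typical graphs. In this section we fix $0<\alpha<1/2$, and $G$ has each edge independently with probability $p=S^{-\alpha}$. A statement holds \emph{with high probability} if its probability tends to $1$ as $S\to\infty$. Kalinowski, Kam\v{c}ev and Sudakov~\cite{kks} proved that, for any edge probability with $(\log S)^2/\sqrt S\le p\le2/3$, with high probability
\begin{equation}\label{kks}
z=\bigl(2+\sqrt2+o(1)\bigr)\frac{\log(Sp)}{-\log(1-p)} .
\end{equation}
We will hide many more states than this. Put
\[
\eta=\tfrac12-\alpha,\qquad L=\lceil100/\alpha\rceil,\qquad c=\eta/(24L+2),
\]
and choose a set $H$ of $\lfloor cp^{-2}\log S\rfloor$ vertices before drawing $G$. Then $k=|A|=(1-o(1))S$. With high probability $G$ is connected. By Chernoff's inequality, with high probability also $\delta=(1+o(1))pS$, and every vertex has at most $2pk$ neighbours in $A$ and at most $2p|H|$ neighbours in $H$.

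The difficulty lies in condition (b), because the entries of $B$, $C$ and $\Delta$ may be chosen after seeing the graph. We deal with all choices at once by counting zero patterns. R\'onyai, Babai and Ganapathy~\cite{rbg} showed that, for $m$ real polynomials of degree at most $d$ in $g$ variables, the set of those which vanish at a point takes at most
\begin{equation}\label{rbg}
\binom{md+g}{g}\le(md+1)^g
\end{equation}
values as the point ranges over $\mathbb R^g$. In the next lemma we combine this with double sampling, a device of Vapnik and Chervonenkis~\cite{vc}.

\begin{lemm}\label{kernel}
With high probability, every edge matrix $B$ has $\dim\ker B<12p|H|$.
\end{lemm}
\begin{proof}
For $T\subseteq U\subseteq H$ and a subspace $W\subseteq\mathbb R^U$, let $\Gamma_W(T)$ be the set of $u\in U$ for which some $x\in W$ has $x_u\neq0$ and vanishes on $T\setminus\{u\}$. This set shrinks as $T$ grows. Whether it contains $u$ does not depend on whether $T$ contains $u$.

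Suppose that $\dim\ker B\ge12p|H|$. Take a smallest non-empty $U\subseteq H$ such that the kernel vectors supported in $U$ form a space of dimension at least $12p|U|$. Put $s=|U|$, and let $W$ be a subspace of this space of dimension $w=\lceil12ps\rceil$. Writing $N_a=N(a)\cap U$, we have
\begin{enumerate}
\item[(i)] $N_a\cap\Gamma_W(N_a)=\emptyset$ for every $a\in A$;
\item[(ii)] $|\Gamma_W(T)|\ge s/2$ for every $T\subseteq U$ with $|T|\le6ps$.
\end{enumerate}
A vector $x$ violating (i) at $u$ would have $(Bx)_a=B_{au}x_u\neq0$. For (ii), the vectors of $W$ vanishing on $T$ form a space of dimension at least $6ps>0$ and are supported in $\Gamma_W(T)$. So $|\Gamma_W(T)|<s/2$ would contradict the choice of $U$.

Now fix any $U\subseteq H$ of size $s\ge1$. Let $\mathcal E_U$ be the event that $\sum_{a\in A}|N_a|\le2pks$ and that some subspace $W\subseteq\mathbb R^U$ of dimension $w=\lceil12ps\rceil$ satisfies (i) and (ii). In view of the degree bounds, it suffices to prove $\mathbb P(\mathcal E_U)\le S^{-2s}$, since these bounds sum to $o(1)$ over all $U$.

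Independently of $G$ and of each other, choose sets $R_a\subseteq U$ for $a\in A$, including each element independently with probability $p$. Put
\[
T_a=N_a\cup R_a,\qquad F(W)=\{(a,u):a\in A,\ u\in T_a\cap\Gamma_W(T_a)\}.
\]
Let $\mathcal E'$ be the event that, for some $w$-dimensional $W\subseteq\mathbb R^U$, the set $F(W)$ has at least $pks/8$ elements and contains no edge of $G$. We estimate its probability in two ways.

First condition on a graph in $\mathcal E_U$, and fix a corresponding $W$. By (i), $F(W)$ contains no edge. The expectation of $\sum_a|T_a|$ is at most $3pks$, so the expected number of $a$ with $|T_a|>6ps$ is at most $k/2$. The events $u\in R_a$ and $u\in\Gamma_W(T_a)$ are independent, and (ii) gives
\[
\mathbb E|F(W)|\ge p\sum_{a\in A}\mathbb E|\Gamma_W(T_a)|\ge pks/4 .
\]
As $|F(W)|\le ks$, we have $|F(W)|\ge pks/8$ with probability at least $p/8$. Hence $\mathbb P(\mathcal E')\ge(p/8)\,\mathbb P(\mathcal E_U)$.

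Next condition on the sets $T_a$ instead. Write $W$ as the column space of a $U\times w$ matrix $\Xi$, and let $\Xi_T$ consist of its rows in $T$. For $u\in T_a$, we have $(a,u)\in F(W)$ exactly when $\rank\Xi_{T_a}>\rank\Xi_{T_a\setminus\{u\}}$. A real matrix has rank at least $i$ exactly when the sum of the squares of its $i\times i$ minors is non-zero. Thus $F(W)$ is determined by the zero pattern of at most $k(s+1)w\le S^3$ polynomials, of degree at most $2w\le S$, in the $sw$ entries of $\Xi$. By~\eqref{rbg} there are at most $S^{5sw}$ possible sets $F(W)$. Under our conditioning, the pairs $(a,u)$ with $u\in T_a$ are edges independently, each with probability $1/(2-p)\ge1/2$. So $\mathbb P(\mathcal E')\le S^{5sw}2^{-pks/8}$, and
\[
\mathbb P(\mathcal E_U)\le(8/p)\,\bigl(S^{5w}\,2^{-pk/8}\bigr)^s .
\]
Here $w=O(S^{\alpha}\log S)$ uniformly in $U$, while $pk=(1-o(1))S^{1-\alpha}$. Since $\alpha<1/2$, the right hand side is at most $S^{-2s}$ for large $S$.
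\end{proof}

Lemma~\ref{kernel} implies that a solution of $B\Delta C=0$ has small rank. To turn small rank into small support, we adapt the sparse basis argument developed for the minrank of random graphs in~\cite{grw,abgmm}.

\begin{lemm}\label{cover}
With high probability, the non-zero entries of every matrix $\Delta$ which fits $G$ can be covered by at most $L\rank\Delta$ rows and columns in total.
\end{lemm}
\begin{proof}
Suppose that $\Delta$ has no such cover. By K\"onig's theorem, it has more than $L\rank\Delta$ non-zero entries in distinct rows and columns. So for some $m\ge1$ it has an $m\times m$ submatrix $K=(\Delta_{u_iv_j})$ with non-zero diagonal and rank $r\le m/L$. Choose one with $m$ minimal. Then $m=Lr$, since otherwise we could delete the last row and column. Minimality also shows that any $l$ rows of $K$, with $1\le l<m$, have rank greater than $l/L$.

Let $K$ have $\nu$ non-zero entries, and put $f=\nu/L$. List the rows by increasing number of non-zero entries, and cut the list into $r$ blocks of length $L$. For $i\le r$, the first $(i-1)L+1$ rows have rank at least $i$. We can therefore choose a basis of rows whose $i$th member has no more non-zero entries than any row of block $i$. This basis has at most $f$ non-zero entries. It has one in every column, since no column of $K$ vanishes, so $m\le f$. In the same way, there is a basis of columns with at most $f$ non-zero entries.

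We count the possible zero patterns of such matrices $K$, for given $m$ and $\nu$. There are at most $S^{4f}$ choices for the non-zero positions in the two bases, and these determine their index sets $\mathcal I$ and $\mathcal J$. The submatrix $K_{\mathcal I\mathcal J}$ is invertible, and
\[
\det(K_{\mathcal I\mathcal J})\,K=K_{*\mathcal J}\,\adj(K_{\mathcal I\mathcal J})\,K_{\mathcal I*},
\]
where $*$ stands for all indices. The right hand side consists of $m^2$ polynomials of degree at most $r+1\le S$ in at most $2f$ variables. By~\eqref{rbg} they have at most $S^{8f}$ zero patterns. Finally, the vertices $u_i,v_i$ can be chosen in at most $S^{2m}\le S^{2f}$ ways.

At most $m$ entries of $K$ have $u_i=v_j$, and each edge accounts for at most two of the others. Each choice thus requires $G$ to contain at least $(\nu-m)/2\ge\nu/4$ specified edges. The probability that some choice succeeds is at most
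\[
S^{14f}p^{\nu/4}=S^{(14-\alpha L/4)f}\le S^{-11}.
\]
There are at most $S^3$ pairs $(m,\nu)$, which completes the proof.
\end{proof}

\begin{thm}\label{random}
Fix $0<\alpha<1/2$, and let $G$ be the random graph on $S$ vertices with edge probability $p=S^{-\alpha}$. There is $c=c(\alpha)>0$ such that, with high probability,
\[
\lfloor cp^{-2}\log S\rfloor\le h\le14\,p^{-2}\log S .
\]
For any hidden set of the smaller size chosen in advance, with high probability the times $n=1,2,3$ identify every chain on $G$.
\end{thm}
\begin{proof}
The upper bound follows from Corollary~\ref{sandwich} and~\eqref{kks}, because $S/\delta=(1+o(1))/p$ and $4(2+\sqrt2)<14$.

For the lower bound, take $c$ and $H$ as above. With high probability $G$ has the following property.
\begin{enumerate}
\item[($*$)] For all $u\in H$ and $U\subseteq H$ with $|U|\le\eta p^{-1}\log S$, some vertex of $A$ is adjacent to $u$ and to no vertex of $U\setminus\{u\}$.
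\end{enumerate}
Indeed, a given pair $(u,U)$ fails with probability at most
\[
\exp\bigl(-kp(1-p)^{|U|}\bigr)\le\exp\bigl(-S^{1/2-o(1)}\bigr),
\]
and there are at most $\exp(S^{\alpha+o(1)})$ pairs. By the choice of $c$, property ($*$) applies to all sets of size at most $(24L+2)p|H|$. Taking $U=\emptyset$ and $U=H\cap(N(a)\cup N(a'))$ gives condition (a) of Lemma~\ref{threesteps}.

To check (b), let $B\Delta C=0$. Sylvester's rank inequality and Lemma~\ref{kernel} give
\[
\rank\Delta\le\dim\ker B+\dim\ker C^T\le24p|H| .
\]
By Lemma~\ref{cover}, there is $T\subseteq H$ with $|T|\le24Lp|H|$ such that every non-zero entry of $\Delta$ has an index in $T$.

Let $u\in H\setminus T$ and $v\in T$. By ($*$), choose $b\in A$ whose only neighbour in $T$ is $v$, and $a\in A$ which is adjacent to $u$ and to no other vertex of $T\cup(N(v)\cap H)$. Consider a non-zero term $B_{au'}\Delta_{u'v'}C_{v'b}$ of $(B\Delta C)_{ab}$. By the choice of $a$ we have $u'\notin T$. Hence $v'\in T$, and so $v'=v$. Then $u'\in N(v)$, and so $u'=u$. It follows that $B_{au}\Delta_{uv}C_{vb}=0$, that is, $\Delta_{uv}=0$. The same argument for $C^T\Delta^TB^T=0$ gives $\Delta_{vu}=0$.

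Thus $\Delta$ vanishes outside $T\times T$. For $u,v\in T$, choose $a,b\in A$ whose only neighbours in $T$ are $u$ and $v$, respectively. Again $0=(B\Delta C)_{ab}=B_{au}\Delta_{uv}C_{vb}$. Hence $\Delta=0$, and Lemma~\ref{threesteps} applies.
\end{proof}

\section{Discussion of requirements}
We return to the maximum nullity $M(G)$, the largest nullity of a real symmetric matrix with graph $G$. Like $I(G)$, it is at most $Z(G)$~\cite{aim}, and it was suggested in~\cite{burgarth} that identifiability might follow $M(G)$ more closely than $Z(G)$. For most graphs the opposite is true.

\begin{corr}\label{nullity}
If $G$ is chosen uniformly among the graphs on $S$ labelled vertices, then with high probability
\[
Z(G)\ge I(G)\ge S-28\log_2S\qquad\text{and}\qquad I(G)-M(G)\ge0.14\,S .
\]
\end{corr}
\begin{proof}
With high probability $G$ is connected, $S/\delta=2+o(1)$, and \eqref{kks} holds with $p=1/2$. Since $8(2+\sqrt2)<28$, the first claim follows from Corollary~\ref{sandwich}. Hall, Hogben, Martin and Shader~\cite[Corollary 4.3]{hall} proved that $S-M(G)>0.146907\,S$ with high probability, which gives the second.
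\end{proof}

The maximum nullity is not a lower bound for $I(G)$ either. The graphs of Theorem~\ref{sharp} with $q=1$ have $I(G)\le m+1$, whereas~\eqref{lowrank} gives $M(G)\ge m(m-7)/6$.

The row normalisation is not needed in Theorem~\ref{main}. The matrices~\eqref{pair} are symmetric with positive entries on the edges, and their powers already agree on $A$. The same bounds therefore hold for the identifiable networks of~\cite{waarde}, with $H$ the set of nodes which are neither inputs nor outputs. We did use the freedom to choose the diagonal, and we make no claim for models in which it is prescribed.

It is essential that every chain is to be identified. To see this, let $|H|=m\ge2$, and let $A$ be the disjoint union of sets $A_u$, $u\in H$, of size $m$. Join all pairs of vertices, except that $u$ is not joined to $A_u$. A Z-sequence of length four would give a cycle $u_1v_3u_2v_4$ in the complement of this graph, which is a forest. So $z\le3$, and $h\le24$ for every $m$. On the other hand, for almost every chain the submatrices of $B$ and $C^T$ with rows $A_u$ and columns $H\setminus\{u\}$ all have rank $m-1$. Then $B$, $C$ and $BC$ have rank $m$. If $P'$ has the same dynamics on $A$, then $B'C'=BC$, so $B'$ has the same column space as $B$. The vectors in this space which vanish on $A_u$ are the multiples of column $u$. Hence $B'=B\Lambda$ and $C'=\Lambda^{-1}C$ for a positive diagonal $\Lambda$. Since $B\Delta C=0$ now forces $\Delta=0$, the end of the proof of Lemma~\ref{threesteps} gives $P'=P$. Almost every chain is thus identified with $m$ states hidden.

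Two questions remain open. The best asymptotic constant in the quadratic bound lies between $1/24$ and $2$, and we have not determined it. Also, Corollary~\ref{sandwich} gives information only when $2z(z+1)<S$ or $4z<\delta$. It does not determine how many states must be observed on sparse graphs such as lattices.

\section{Continuous time Markov chains}
A continuous time chain on $G$ is given by a rate matrix $Q$ with zero row sums, whose off-diagonal entries are positive on the edges and zero elsewhere. Its dynamics on $A$ consists of the functions $t\mapsto(e^{tQ})_{ab}$ for $a,b\in A$ and $t\ge0$. Identifying sets are defined as before.

\begin{thm}\label{continuous}
A connected graph has the same identifying sets in continuous and in discrete time. In particular, all the bounds on $h$ and $I(G)$ above hold in continuous time.
\end{thm}
\begin{proof}
Given two rate matrices $Q,Q'$ on $G$, choose $\kappa>0$ so large that $P=\Id+Q/\kappa$ and $P'=\Id+Q'/\kappa$ are non-negative. These are chains on $G$, and every pair of chains arises in this way with $\kappa=1$. By the power series of the exponential, $Q$ and $Q'$ have the same dynamics on $A$ exactly when $Q^n$ and $Q'^n$ agree on $A\times A$ for all $n$. By the binomial theorem, this holds exactly when $P$ and $P'$ have the same dynamics on $A$. Finally, $Q=Q'$ if and only if $P=P'$.
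\end{proof}

\begin{thebibliography}{99}
\bibitem{aim} AIM Minimum Rank -- Special Graphs Work Group, \emph{Zero forcing sets and the minimum rank of graphs}, Linear Algebra Appl. 428 (2008), 1628--1648.
\bibitem{alfaro} C. A. Alfaro, M. D. Barrus, S. G. G\'omez-Galicia, T. I. Hoekstra-Mendoza, M. Licona, J. C.-H. Lin, J. P. Serrano and R. R. Villagr\'an, \emph{The forbidden structure for zero forcing number}, arXiv:2608.27972.
\bibitem{abgmm} N. Alon, I. Balla, L. Gishboliner, A. Mond and F. Mousset, \emph{The minrank of random graphs over arbitrary fields}, Israel J. Math. 235 (2020), 63--77.
\bibitem{blasten} E. Bl{\aa}sten, H. Isozaki, M. Lassas and J. Lu, \emph{Inverse problems for discrete heat equations and random walks for a class of graphs}, arXiv:2107.00494.
\bibitem{bresar} B. Bre\v{s}ar, Cs. Bujt\'as, T. Gologranc, S. Klav\v{z}ar, G. Ko\v{s}mrlj, B. Patk\'os, Zs. Tuza and M. Vizer, \emph{Grundy dominating sequences and zero forcing sets}, Discrete Optim. 26 (2017), 66--77.
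\bibitem{burgarth} D. K. Burgarth, \emph{Identifying combinatorially symmetric Hidden Markov Models}, arXiv:1709.02932.
\bibitem{colbourn} C. J. Colbourn and A. Rosa, \emph{Triple Systems}, Oxford University Press, 1999.
\bibitem{gill} J. Gill and J. S. Li, \emph{Identifying network structure of linear dynamical systems: observability and edge misclassification}, arXiv:2509.14065.
\bibitem{godsil} C. D. Godsil and B. D. McKay, \emph{Constructing cospectral graphs}, Aequationes Math. 25 (1982), 257--268.
\bibitem{goldberg} F. Goldberg and A. Berman, \emph{Zero forcing for sign patterns}, Linear Algebra Appl. 447 (2014), 56--67.
\bibitem{grw} A. Golovnev, O. Regev and O. Weinstein, \emph{The minrank of random graphs}, IEEE Trans. Inform. Theory 64 (2018), 6990--6995.
\bibitem{hall} H. T. Hall, L. Hogben, R. Martin and B. Shader, \emph{Expected values of parameters associated with the minimum rank of a graph}, Linear Algebra Appl. 433 (2010), 101--117; arXiv:1605.05692.
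\bibitem{kks} T. Kalinowski, N. Kam\v{c}ev and B. Sudakov, \emph{The zero forcing number of graphs}, SIAM J. Discrete Math. 33 (2019), 95--115; arXiv:1705.10391.
\bibitem{lindstrom} B. Lindstr\"om, \emph{A theorem on families of sets}, J. Combin. Theory Ser. A 13 (1972), 274--277.
\bibitem{matousek} J. Matou\v{s}ek, \emph{A combinatorial proof of Kneser's conjecture}, Combinatorica 24 (2004), 163--170.
\bibitem{rabiner} L. R. Rabiner, \emph{A tutorial on hidden Markov models and selected applications in speech recognition}, Proc. IEEE 77 (1989), 257--286.
\bibitem{rbg} L. R\'onyai, L. Babai and M. K. Ganapathy, \emph{On the number of zero-patterns of a sequence of polynomials}, J. Amer. Math. Soc. 14 (2001), 717--735.
\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. 16 (1971), 264--280.
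\bibitem{waarde} H. J. van Waarde, P. Tesi and M. K. Camlibel, \emph{Identifiability of undirected dynamical networks: a graph-theoretic approach}, arXiv:1803.05247.
\bibitem{waarde2} H. J. van Waarde, P. Tesi and M. K. Camlibel, \emph{Necessary and sufficient topological conditions for identifiability of dynamical networks}, arXiv:1807.09141.
\end{thebibliography}
\end{document}
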